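# A cube-root law, up to logarithms, for testing convex hypotheses in product exponential families

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** 62F03, 62C20.

**Keywords and phrases:** Hypothesis testing, exponential families, condition number, minimax lower bounds.

Goldenshluger, Juditsky and Nemirovski [3] (GJN below) showed that, in a good observation scheme, testing two convex hypotheses takes about as many samples as testing their hardest pair. Agarwal [1] carried their method over to exponential families with an $L$-smooth and $\lambda$-strongly convex log-partition function. His upper and lower bounds on the sample size differ by the condition number $\kappa=L/\lambda$, and he suggested trying to refine them. This note determines how far they can be refined, for convex compact sets of mean parameters, when the two curvature bounds hold on the whole parameter space. For independent coordinates, the worst-case loss relative to the hardest pair is $\kappa^{1/3}$, up to factors logarithmic in $\kappa$ and in the dimension. We construct hypotheses on which every test loses this much, and we prove the existence of a test that never loses more. That test is not claimed to be efficiently computable. For dependent coordinates, we show that the factor $\kappa$ cannot be improved by any test.

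## 1. Setup

Consider densities $\exp(\langle\theta,\omega\rangle-A(\theta))$ with respect to a base probability measure on $\mathbb R^d$. We impose the smoothness and strong convexity conditions of [1] in the Euclidean norm, and rescale so that $\lambda=1$:

$$I_d\preceq\nabla^2A(\theta)\preceq\kappa I_d\qquad\text{for all }\theta\in\mathbb R^d.\tag{1}$$

Then $\nabla A$ is a bijection of $\mathbb R^d$. We write $P_m$ for the member with mean $m$, and $\theta(m)$ for its natural parameter. In a *product family*, the base measure is a product of $d$ laws on $\mathbb R$, not necessarily equal.

We test $m\in X$ against $m\in Y$ from i.i.d. observations, where $X$ and $Y$ are nonempty, convex and compact. The risk of a possibly randomized test is the sum of its two worst-case error probabilities. Let $n_*$ be the smallest sample size at which some test has risk at most $0.05$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

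For laws $P,Q$ with densities $p,q$, put

$$B=-\ln\int\sqrt{pq},\qquad H^2=1-\int\sqrt{pq},\qquad J=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P).$$

The quantity $H$ is a metric, $B$ and $J$ are additive over products, and $H^2\le B\le\frac12\mathrm{KL}$ in either direction. Within the family, $J(x,y)=\langle x-y,\theta(x)-\theta(y)\rangle$, and $B(x,y)$ is the midpoint convexity gap of $A$. Hence

$$\tfrac18\|\theta(x)-\theta(y)\|^2\le B(x,y)\le\tfrac14J(x,y).\tag{2}$$

For laws on $\mathbb R$ and any real $u$, the Cauchy–Schwarz inequality gives

$$(E_P\omega-E_Q\omega)^2\le4H^2(P,Q)\left[E_P(\omega-u)^2+E_Q(\omega-u)^2\right].\tag{3}$$

We also use Le Cam's divergence

$$\Lambda=\int\frac{(p-q)^2}{p+q}=\sup_{F\text{ bounded}}\left\{2E_PF-2E_QF-E_PF^2-E_QF^2\right\},\tag{4}$$

which satisfies $2H^2\le\Lambda\le\min\{4H^2,2\,\mathrm{TV}\}$.

The sets $X,Y$ are *$\beta$-separated* if $B(x,y)\ge\beta$ for all $x\in X$ and $y\in Y$. When $\beta=\min B\le1$, the hardest pair takes on the order of $1/\beta$ samples.

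## 2. Earlier guarantees and the cube-root law

Let $\delta$ be the Euclidean distance between $X$ and $Y$. The two saddle-point problems in [1, Proposition 1] give

$$\overline\epsilon=e^{-\delta^2/(8\kappa)},\qquad\underline\epsilon=e^{-\delta^2/8}.$$

There it is shown that an affine detector has risk at most $2\overline\epsilon^{\,n}$ with $n$ samples, and that the closest pair has Hellinger affinity at least $\underline\epsilon$. Thus $\beta\le\delta^2/8$, and $n_*\le C\kappa/\beta$ for $\beta\le1$.

Juditsky and Nemirovski [6] later constructed affine detectors for much larger classes of distributions, without a general near-optimality guarantee. For the related problem of estimating linear functionals, Polyanskiy and Wu [10] proved that two-point bounds are tight under a concavity condition weaker than that of good observation schemes. These results do not say how large $\beta n_*$ can be under (1) alone, and we know of no earlier improvement of the factor $\kappa$ for product families. Define

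$$\Gamma=\frac1\beta\min\left\{d,\;1+(\kappa\beta)^{1/3}\right\},\qquad\ell=\ln(3\kappa).$$

**Proposition 1.** *Let $\kappa\ge1$, $d\ge1$ and $0<\beta\le1$.*

1. *There are a product family satisfying (1), with identical factors, and $\beta$-separated polytopes $X,Y$ for which $n_*\ge c\,\Gamma$.*

2. *For every product family satisfying (1) and all $\beta$-separated convex compact sets $X,Y$,*

$$n_*\le C\min\left\{\frac{d\ln(3d)}\beta,\;\;\frac1\beta+\ln(3d)+\frac{\big(\kappa\,\ell^5\ln(3d)\big)^{1/3}}{\beta^{2/3}}\right\}\le C\,\ell^{5/3}\ln(3d)\,\Gamma.$$

The proposition identifies the worst case in all three parameters, up to the displayed logarithms. When $d\ge(\kappa\beta)^{1/3}$, it replaces $\kappa/\beta$ by $\beta^{-1}+\kappa^{1/3}\beta^{-2/3}$.

The exponent has a simple explanation. Ignoring logarithms, the variance of a coordinate changes at rate at most $\sqrt\kappa$ as its mean moves, while $n$ samples determine its natural parameter to within $n^{-1/2}$. The loss turns out to be the product $\sqrt{\kappa/n}$ of these quantities, and solving $n\beta=\sqrt{\kappa/n}$ gives the cube root.

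## 3. A lower bound for independent coordinates

We add very rare, very large jumps to a Gaussian. They allow the mean to move a long way while the law hardly changes. Such moves separate the convex hulls of two random codes, yet leave the codes statistically indistinguishable. The fact that a large random code imitates the uniform mixture is the soft-covering principle of information theory [4].

*Proof of Proposition 1, part 1.* Put $k=\min\{d,\lfloor(\kappa\beta)^{1/3}\rfloor\}$, so that $\Gamma\le(k+2)/\beta$. If $k$ is below an absolute constant, two standard Gaussians with means $\sqrt{8\beta}$ apart give the claim. Assume therefore that $k$ is large. We use $k$ coordinates and set all other means to zero.

*The family.* Let $\eta=\sqrt{32\beta/k}$ and $R=k/\eta$. The base law of a coordinate is that of $\xi+\zeta$. Here $\xi\sim N(0,1)$ and, independently, $\zeta$ takes the values $0,R,-R$ with probabilities proportional to $1,\varepsilon/2,\varepsilon/2$. Since $R^2\le\kappa/32$ and $\kappa\ge k^3$, we have $1\le A''\le1+R^2\le\kappa$. The mean is

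$$\theta+f(\theta),\qquad f(\theta)=\frac{R\varepsilon\sinh R\theta}{1+\varepsilon\cosh R\theta}.$$

Choose $\varepsilon$ so that $f(\eta)=\eta$. With $\alpha=\varepsilon\cosh k$, this means $\alpha/(1+\alpha)=\eta/(R\tanh k)\le64/k^2$. In particular $e^5\alpha\le1$, and so $f(\eta+5/R)\ge e^5\eta/2\ge62\eta$. It follows that $\theta(2\eta)=\eta$ and $\theta(62\eta)\le\eta+5/R$, whence

$$J(-2\eta,2\eta)=8\eta^2,\qquad J(2\eta,62\eta)=J(-2\eta,-62\eta)\le300\eta^2/k.\tag{5}$$

*The codes.* Let $n=\lfloor10^{-5}/\eta^2\rfloor$. For $\sigma\in\{\pm1\}^k$, let $Q_\sigma$ be the law of $n$ observations with mean $2\eta\sigma$. Let $\overline Q$ be the average of these laws over the cube. Draw two lists $S,S'$, each consisting of $K=\lceil e^{k/100}\rceil$ independent uniform sign vectors.

The one-coordinate $n$-sample laws at means $\pm2\eta$ have Le Cam divergence $\Lambda\le8n\eta^2$, by (2) and (5). Therefore

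$$E\,\chi^2\Big(\frac1K\sum_{\sigma\in S}Q_\sigma\,\Big\|\,\overline Q\Big)\le\frac{(1+\Lambda/2)^k}{K}\le e^{4kn\eta^2-k/100}\le e^{-k/200},$$

and the same holds for $S'$. By Hoeffding's inequality, with probability at least $1-K^2e^{-k/32}$,

$$\#\{i:\sigma_i=1,\ \sigma'_i=-1\}\ge k/8\qquad\text{for all }\sigma\in S,\ \sigma'\in S'.\tag{6}$$

For large $k$ we can thus fix lists that satisfy (6) and whose mixtures are both within total variation $0.1$ of $\overline Q$.

*The hypotheses.* Let $X$ and $Y$ be the convex hulls of the points $x^\sigma$, $\sigma\in S$, and $y^{\sigma'}$, $\sigma'\in S'$, where

$$x_i^\sigma=\begin{cases}62\eta,&\sigma_i=1,\\-2\eta,&\sigma_i=-1,\end{cases}\qquad y_i^{\sigma'}=\begin{cases}2\eta,&\sigma'_i=1,\\-62\eta,&\sigma'_i=-1.\end{cases}$$

Any $x\in X$ and $y\in Y$ have coordinates $x_i=-2\eta+64\eta p_i$ and $y_i=2\eta-64\eta q_i$, with $p_i,q_i\in[0,1]$. Averaging (6) gives $\sum_ip_iq_i\ge k/8$. So $p_iq_i\ge1/16$ on at least $k/16$ coordinates, and on these $x_i\ge2\eta$ and $y_i\le-2\eta$. By (2),

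$$B(x,y)\ge\frac k{16}\cdot\frac{(2\eta)^2}8=\beta.$$

On the other hand, (5) gives $\mathrm{KL}(P_{x^\sigma}^{\,n}\|Q_\sigma)\le300n\eta^2\le0.003$. These two laws are then within total variation $0.04$, and likewise for $y^{\sigma'}$. The uniform mixtures over the two lists of points are therefore within $0.28$ of each other. Every test on $n$ observations has risk at least $0.72$, so $n_*\ge n+1\ge ck/\beta$. □

## 4. An upper bound for independent coordinates

We first confine the mean to a box, and then show that any two priors on $X$ and $Y$ within that box can be distinguished. By convexity, their posterior means are always $\beta$-separated. We would like each further observation to carry a comparable amount of information. This can fail when a posterior mean lies in a narrow region of low variance while the posterior itself sits on points of high variance. The remedy is an artificial observation that moves the posterior mean at random, so that it seldom lies in such a region.

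Random linear tilts of this kind appear in localization schemes [2], and choosing a conditioning time by pigeonhole is familiar from correlation rounding [11]. To remove the artificial observation we use a "less noisy" comparison of channels, in the spirit of [8, 9], which we prove directly.

We begin in dimension one. Write $V(m)=A''(\theta(m))=1/\theta'(m)$, so that $V'(m)=E_m(\omega-m)^3/V(m)$. By (1), $\omega-m$ is sub-Gaussian with variance proxy $\kappa$. Splitting at $|\omega-m|=t$ and applying Cauchy–Schwarz to the tail gives

$$E_m|\omega-m|^3\le tV(m)+C\kappa^{3/2}e^{-t^2/(4\kappa)}.$$

Take $t=\sqrt{6\kappa\ell}$ and use $V\ge1$. For an absolute constant $C_0\ge1$, we obtain

$$|V'|\le M:=C_0\sqrt{\kappa\ell}.\tag{7}$$

Fix an integer $n\ge400$. A *cell* is an interval $I=\{m:\mathrm{KL}(P_{m_0}\|P_m)\le1/n\}$. Translate $\omega$ and $\theta$ so that $m_0=\theta(m_0)=0$. The cell then corresponds to $[\theta_-,\theta_+]=\{\theta:A(\theta)\le1/n\}$. The inequalities $A(\theta)\ge\theta^2/2$ and $(A')^2\le2\kappa A$, together with the triangle inequality for $H$, give

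$$w:=\theta_+-\theta_-\le\frac3{\sqrt n},\qquad|I|\le M,\qquad H^2(P_m,P_{m'})\le\frac2n\quad(m,m'\in I).\tag{8}$$

The artificial observation is built from an estimable function that grows roughly like $\sqrt n\,\theta$ where this is needed.

**Proposition 2.** *On every cell $I$ of a one-dimensional family satisfying (1), there is a nondecreasing function $\psi:I\to[0,1/16]$ with the following properties.*

1. *A bounded statistic $T$ of an i.i.d. sequence from $P_m$ has $E_mT=\psi(m)$ and $\mathrm{Var}_mT\le1$ for all $m\in I$. For $j\ge4n$, the first $j$ terms determine $T$, except with probability at most $e^{-j/8}$.*

2. *If $[p-h,p+h]\subseteq I$ and $V(p)\le h\sqrt n$, then*

$$\psi(p+h)-\psi(p-h)\ge c\,\ell^{-2}\sqrt n\,\big(\theta(p+h)-\theta(p-h)\big).$$

*Proof.* We index the family by $\theta\in[\theta_-,\theta_+]$, and write $m$ and $V$ for the mean and variance at $\theta$.

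1\. Some endpoint $\vartheta$ has $|\vartheta|\ge w/2$, and $E_0(e^{\vartheta\omega}-1-\vartheta\omega)=e^{1/n}-1\le2/n$. The function $e^x-1-x$ is nonnegative, and is at least $1/e$ for $|x|\ge1$. Markov's and Pinsker's inequalities thus give

$$P_\theta(|\omega|>2/w)\le6/n+(2n)^{-1/2}\le1/16.$$

We use two cutoffs, $a=30\ell/w$ and $b=30\ell a$. For $t\in\{a,b\}$, conditioning on $|\omega|\le t$ gives an exponential family with the same natural parameter. Denote its mean by $m_t(\theta)$ and its variance by $V_t=m_t'$. Then $|V_t'|\le2tV_t$, and $|m_t|\le2/w+t/15\le t/2$. Moreover,

$$m=m_t+r_t^+-r_t^-,\qquad r_t^\pm(\theta)=E_\theta\big[\,|\omega-m_t|\,\mathbf 1\{\pm\omega>t\}\big].$$

The remainders satisfy

$$r_t^\pm(\theta)\le\frac{6V}t,\qquad r_t^\pm(\theta)\le\frac{36\kappa}t\,e^{-t|\theta_\pm-\theta|}.\tag{9}$$

For the first bound, Cauchy–Schwarz gives $(m-m_t)^2\le2V$. Hence $E_\theta(\omega-m_t)^2\le3V$, while $|\omega-m_t|\ge t/2$ when $|\omega|>t$. For the second bound, on $\{\pm\omega>t\}$ we have $|\omega|/2\le|\omega-m_t|\le3|\omega|/2$ and $dP_\theta/dP_{\theta_\pm}\le2e^{-t|\theta_\pm-\theta|}$. It remains to apply the first bound at $\theta_\pm$.

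Let $\overline V_t$ be the maximum of $V_t$ on the cell. We claim that

$$\overline V_t\ge\tfrac12,\qquad D_t:=m_t(\theta_+)-m_t(\theta_-)\le16\sqrt{\overline V_t/n}.\tag{10}$$

Across the middle third of $[\theta_-,\theta_+]$, the mean $m$ increases by at least $w/3$. By (9), the remainders account for at most $72(\kappa/t)e^{-tw/3}\le w/6$ of this increase. That proves the first claim. For the second, conditioning two laws on an event of probability at least $1/2$ multiplies $H^2$ by at most $8$, as one sees by normalizing the restricted root densities in $L^2$. So (3) and (8) give $D_t^2\le(64/n)(2\overline V_t+D_t^2)$, and the claim follows.

Now put

$$\psi_t=\sqrt{n/\overline V_t}\,\big(m_t-m_t(\theta_-)\big)\in[0,16],\qquad\psi=(\psi_a+\psi_b)/512.$$

To obtain $T$, replace the unknown $m_t$ by the average of the first $n$ terms of the sequence that fall in $[-t,t]$. This estimates each $\psi_t$ without bias and with variance at most $1$. Hoeffding's inequality gives the bound on the number of terms used.

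2\. Let $\theta_1<\theta_p<\theta_2$ correspond to $p-h,\ p,\ p+h$, and write $[f]=f(\theta_2)-f(\theta_1)$. Since $V(p)\ge1$, we have $h\ge n^{-1/2}\ge w/3$. Also $[\theta]\le w$.

Suppose first that $[m_b]\ge h/2$. If $V_b\ge\overline V_b/2$ throughout the cell, then $[\psi_b]\ge\sqrt n\,[\theta]/3$ by (10). Otherwise $\overline V_b/2\le\int|V_b'|\le2bD_b$, so (10) gives $\overline V_b^{1/2}\le64b/\sqrt n$. In that case

$$[\psi_b]\ge\frac{nh}{128b}\ge c\,\ell^{-2}\sqrt n\,w.$$

Suppose next that $[m_b]<h/2$. By (9), $r_b^\pm(\theta_p)\le6h\sqrt n/b\le h/4$. The mean increases by $h$ between $\theta_p$ and $\theta_2$, so

$$h\le[m_b]+r_b^+(\theta_2)+r_b^-(\theta_p).$$

Therefore $r_b^+(\theta_2)\ge h/4\ge w/12$. The second bound in (9) now yields $e^{b(\theta_+-\theta_2)}\le\kappa$, and hence $\theta_+-\theta_2\le1/a$. Symmetrically, $\theta_1-\theta_-\le1/a$.

Since $aw\ge30$, the interval $[\theta_1,\theta_2]$ contains an interval of length $1/a$ all of whose points lie within $2/a$ of a maximizer of $V_a$. On it $V_a\ge e^{-4}\overline V_a$. Consequently

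$$[\psi_a]\ge e^{-4}\sqrt{n\overline V_a}\big/a\ge c\,\ell^{-1}\sqrt n\,w.$$

Both $\psi_a$ and $\psi_b$ are nondecreasing, so the claim holds in every case. □

The artificial observation is a variable $z\in[-\frac12,\frac12]$ with density $1+z\psi(m)$. Given priors $\mu,\nu$ on $I$, let $\mu_z,\nu_z$ be the posteriors after seeing $z$, and let $x_z,y_z$ be their means. The predictive laws of a genuine observation are $P^z=\int P_m\,d\mu_z$ and $Q^z=\int P_m\,d\nu_z$.

**Proposition 3.** *For every such cell and all priors $\mu,\nu$ on it,*

$$\int J(x_z,y_z)\,dz\le g\int H^2(P^z,Q^z)\,dz,\qquad g=C\Big(1+\frac{\ell^2M}{\sqrt n}\Big).$$

*Proof.* Let $s=E_\mu(m-x_0)_+=E_\mu(x_0-m)_+$. By symmetry, assume that $s$ is at least the corresponding quantity for $\nu$. With $\tau=\mathrm{Cov}_\mu(m,\psi)$, we have

$$x_z=x_0+\frac{z\tau}{1+zE_\mu\psi},\qquad|x_z-x_0|\le\tau\le\frac s{16},\qquad\frac{dx_z}{dz}\ge\frac\tau2\ge0.\tag{11}$$

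Put $D=\max_z|x_z-y_z|$, which we may assume is positive. The function $x_z-y_z$ is a polynomial of degree at most two divided by a function with values in $[\frac12,2]$. Equivalence of norms on such polynomials gives $\int(x_z-y_z)^2dz\ge cD^2$.

By (7) and (8), $E_m(\omega-x_0)^2\le V(x_0)+2M|m-x_0|$ on $I$. Also $\mu_z\le2\mu$ and $\nu_z\le2\nu$. Applying (3) with $u=x_0$ gives

$$G:=\int H^2(P^z,Q^z)\,dz\ge\frac{cD^2}{V(x_0)+M(s+D)}.$$

If $V(x_0)\ge2M(s+D)$, then $V\ge V(x_0)/2$ between $x_z$ and $y_z$, and so $J(x_z,y_z)\le2D^2/V(x_0)\le CG$. We may therefore assume that $G\ge cD^2/(M(s+D))$.

If $D>s/16$, then (8) gives $J(x_z,y_z)\le3D/\sqrt n\le C(M/\sqrt n)G$.

It remains to treat $D\le s/16$. Here $G\ge cD^2/(Ms)$, so it suffices to prove

$$\int J(x_z,y_z)\,dz\le\frac{C\ell^2D^2}{s\sqrt n}.\tag{12}$$

All the points $x_z\pm D$ lie in $W=[x_0-s/8,\,x_0+s/8]$. If $V>s\sqrt n/4$ on $W$, then (12) is immediate. Otherwise, choose $p\in W$ with $V(p)\le h\sqrt n$, where $h=s/4$. Note that

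$$W\subseteq[p-h,p+h]\subseteq[x_0-s/2,\,x_0+s/2].$$

Each of the events $\{m\ge x_0+s/2\}$ and $\{m\le x_0-s/2\}$ contributes at least $s/2$ to $E_\mu|m-x_0|$. In particular, $x_0\pm s/2\in I$. Let $\Theta$ be the increase of $\theta$ across $W$. Monotonicity of $\psi$ and Proposition 2 give

$$\tau=E_\mu(m-x_0)(\psi(m)-\psi(x_0))\ge\frac s2\big(\psi(x_0+\tfrac s2)-\psi(x_0-\tfrac s2)\big)\ge c\,\ell^{-2}s\sqrt n\,\Theta.$$

Finally, change variables from $z$ to $x_z$ using (11), and apply Fubini's theorem:

$$\int J(x_z,y_z)\,dz\le D\int\big(\theta(x_z+D)-\theta(x_z-D)\big)\,dz\le\frac{4D^2\Theta}\tau.$$

The last two displays prove (12). □

We can now assemble the test. We use the minimax theorem of Le Cam and Kraft [7]: for two hypotheses dominated by a common $\sigma$-finite measure, the infimum of the risk over tests equals one minus the infimum of the total variation distance between finite mixtures of the two hypotheses.

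*Proof of Proposition 1, part 2.* The integer $n\ge400$ is chosen at the end.

*Localization.* Let $\hat m$ be the average of $\lceil2n\ln(400d)\rceil$ observations. By Chernoff's bound, with probability at least $0.995$ we have $\mathrm{KL}(P_{\hat m_i}\|P_{m_i})\le1/(2n)$ in every coordinate. By continuity, the values of $m_i$ allowed by this inequality lie in a cell $I_i$ with rational center. Take the first such center in a fixed enumeration. Only countably many boxes $\mathcal I=\prod_iI_i$ can arise, so we may choose a separate test, on fresh observations, for each of them.

If $\mathcal I$ misses one hypothesis, decide for the other. Otherwise, consider any finitely supported priors on $X\cap\mathcal I$ and $Y\cap\mathcal I$.

*An artificial experiment.* Put $N=\lceil200g/\beta\rceil$. Given $m$, first observe independent variables $z_1,\dots,z_d$ with densities $1+z_i\psi_i(m_i)$. Then perform $Nd$ steps. At each step, choose and reveal a uniform index $i$, and observe a fresh draw of coordinate $i$.

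Let $p_j,q_j$ be the two mixture densities of the data after $j$ steps, and let $\rho_j=\int\sqrt{p_jq_j}$. Let $H_{ij}$ be the Hellinger distance between the two predictive laws of coordinate $i$ at that time. Then

$$\rho_j-\rho_{j+1}=\frac1d\sum_i\int\sqrt{p_jq_j}\,H_{ij}^2.$$

These differences sum to at most $1$. Hence some $j<Nd$ has $\sum_i\int\sqrt{p_jq_j}\,H_{ij}^2\le1/N$.

Let $\bar x,\bar y$ be the two posterior means at time $j$. They belong to $X$ and $Y$ by convexity, so (2) gives $\sum_iJ(\bar x_i,\bar y_i)\ge4\beta$ for all data.

Fix $i$ and all the data except $z_i$. The conditional laws of $m_i$ under the two priors serve as $\mu,\nu$ in Proposition 3. The weight $\sqrt{p_jq_j}$ depends on $z_i$ only through the factor $\sqrt{(1+z_iE_\mu\psi_i)(1+z_iE_\nu\psi_i)}\in[\frac12,2]$. Apply Proposition 3, integrate over the other data, and sum over $i$:

$$4\beta\rho_j\le\sum_i\int\sqrt{p_jq_j}\,J(\bar x_i,\bar y_i)\le\frac{4g}N.$$

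Thus $\rho_{Nd}\le\rho_j\le0.005$, and the two mixtures in the artificial experiment have $\Lambda\ge1.99$.

*Removing the artificial observations.* Replace $z_i$ by the statistic $T_i$ of Proposition 2, computed from a fresh sequence of draws of coordinate $i$. We check that $\Lambda$ does not decrease. For a bounded function $F$ of the data, put

$$F_0=\int F\,dz_i,\qquad F_1=\int z_iF\,dz_i,\qquad\widetilde F=F_0+T_iF_1.$$

Given $m$ and the remaining data, both $F$ and $\widetilde F$ have mean $F_0+\psi_i(m_i)F_1$. The conditional variance of $\widetilde F$ is at most $F_1^2$. That of $F$ is at least $\frac12\min_u\int(F-u)^2dz_i\ge6F_1^2$. So $\widetilde F$ does at least as well as $F$ in (4). After making this replacement in each coordinate in turn, the two mixtures have total variation distance at least $0.995$.

The number of steps that select a given coordinate is binomial with mean $N$. By Chernoff's bound and Proposition 2, the modified experiment can therefore be simulated from $C(n+N+\ln(3d))$ genuine observations, with failure probability at most $0.005$ for every $m\in\mathcal I$. The two mixtures of these genuine observations are at distance at least $0.985$.

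This holds for all pairs of priors, so the minimax theorem provides a test between $X\cap\mathcal I$ and $Y\cap\mathcal I$ with risk at most $0.02$. Including localization, each error probability is at most $0.025$.

*The sample size.* We have shown that, for every $n\ge400$,

$$n_*\le C\Big(n\ln(3d)+\frac1\beta+\frac{\ell^2M}{\beta\sqrt n}\Big).$$

The choice $n=400+\lceil(\ell^2M/(\beta\ln(3d)))^{2/3}\rceil$ gives the second term of the minimum.

For the first term, take $n=400+\lceil5d/\beta\rceil$. By (8), any two points of $\mathcal I$ have $B\le4d/n<\beta$. The box then meets at most one hypothesis, and localization alone suffices. □

## 5. Dependent coordinates and local assumptions

The cube root relies on independence. Without it, a single sequence of examples attains both exponents of [1], in a dimension polynomial in the sample size.

**Proposition 4.** *Fix $\kappa>1$ and $t>0$. For all large $n$, there are a family satisfying (1) in dimension $d=2n^7+1$ and convex compact sets $X,Y$ at distance $\delta=2t\sqrt{\kappa/n}$ such that, as $n\to\infty$:*

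1. *The hardest pair has $B=(1-o(1))\,\delta^2/8=(1-o(1))\ln(1/\underline\epsilon)$.*
2. *Every test on $n$ observations has risk at least $2\Pr(N(0,1)>t)-o(1)$.*

*Proof.* Put $k=n^7$, $\gamma=1/n$ and $R^2=\kappa-1-\gamma(1+2\ln n)$. The base law is that of

$$(\omega_0,\omega')=\xi+s\,(R\sigma,\sqrt\gamma\,\xi')\in\mathbb R\times\mathbb R^{2k}.$$

Here $\xi,\xi'$ are standard Gaussian vectors, $\sigma$ is a uniform sign, and $s\in\{0,1\}$ equals $1$ with probability $\gamma/(1+\gamma)$, all independently. Then

$$A(\theta)=\tfrac12\|\theta\|^2+\ln\frac{1+\gamma\cosh(R\theta_0)\,e^{\gamma\|\theta'\|^2/2}}{1+\gamma}.$$

Let $q$ be the probability that $s=1$ under the tilted law, so that $1-q\le\min\{1,ne^{-\gamma\|\theta'\|^2/2}\}$.

The Hessian of the logarithmic term is positive semidefinite, so its norm is at most the sum of the norms of its two diagonal blocks. The $\theta_0$ block is at most $R^2$. The $\theta'$ block is $\gamma qI_{2k}+\gamma^2q(1-q)\theta'\theta'^{\top}$, whose norm is at most $\gamma(1+2\ln n)$. Hence (1) holds.

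The mean is $(\theta_0+qR\tanh R\theta_0,\ (1+\gamma q)\theta')$. With $u,v\in\mathbb R^k$, define

$$X=\{(\delta/2,u,0):\|u\|\le n\},\qquad Y=\{(-\delta/2,0,v):\|v\|\le n\}.$$

1\. For $x\in X$ and $y\in Y$, the two vectors $\theta'$ are orthogonal. If either has norm at least $\delta$, then $B(x,y)\ge\delta^2/8$ by (2). Otherwise, since $|\theta_0|\le\delta/2$, we have $q=O(1/n)$ at both points. The two values of $\theta_0$ are then $\pm(1-o(1))\delta/2$, and (2) applies again. The bound $\min B\le\delta^2/8$ was noted in Section 2.

2\. Draw $u$ and $v$ uniformly from $\{\pm n/\sqrt k\}^k$. By symmetry, all these points share the same $|\theta_0|$, the same $\|\theta'\|\in[n/2,n]$, and the same $q\ge1-ne^{-n/8}$.

Reveal the latent variables $s_1,\dots,s_n$, which can only help the test. Given them, the $\omega'_j$ are independent of the $\omega_{0j}$, with laws $N((1+\gamma s_j)\theta',(1+\gamma s_j)I_{2k})$. The usual second-moment calculation [5] bounds the $\chi^2$ divergence of their mixture from the corresponding centered law. With $\tilde\theta'$ an independent copy of $\theta'$, this divergence is

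$$E\exp\Big(\sum_j(1+\gamma s_j)\langle\theta',\tilde\theta'\rangle\Big)-1\le\cosh(2n^3/k)^k-1\le e^{2/n}-1.$$

The centered law is the same under both hypotheses, so discarding the $\omega'_j$ changes the optimal Bayes risk by $o(1)$.

What remains is a simple test with likelihood ratio $\exp(2|\theta_0|\sum_j\omega_{0j})$. Its optimal risk is $2\Pr(\sum_j\omega_{0j}<0)$, computed under $X$. The summands have mean $\delta/2$, variance tending to $\kappa$, and bounded third absolute moments. Lyapunov's central limit theorem completes the proof. □

In this example the affine detector of [1] guarantees risk $2\overline\epsilon^{\,n}=2e^{-t^2/2}$. Since $\ln\Pr(N(0,1)>t)\sim-t^2/2$ as $t\to\infty$, no test improves the constant in that exponent, even though the hardest pair attains $\underline\epsilon$. Taking $t=1$ and $\beta=\min B$ gives $n_*\ge(1-o(1))\,\kappa/(2\beta)$. For a product family with the same $\kappa$, $d$ and $\beta$, Proposition 1 gives $n_*\le(C+o(1))/\beta$.

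It also matters that (1) holds globally. Agarwal suggests imposing the curvature bounds only on the hypotheses. In the example of Section 3, a jump has probability at most $e^5\alpha\le C\eta/R$ when $|m_i|\le62\eta$. So $1\le V\le1+Ck$ on a cube containing both hypotheses, while $n_*\ge ck/\beta$. With this local condition number, a linear loss is unavoidable even for independent coordinates.

To summarize, under global curvature bounds the gap in [1] is sharp for general exponential families, and independence reduces it to its cube root, up to logarithms. Two questions remain open. We do not know whether the logarithms in Proposition 1 are needed, in particular those in $d$. Our test also comes from a minimax theorem, and it would be valuable to attain the same rate with a convex program of the kind GJN use.
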